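# The least alphabet of an epitomizer

Claude

*Autonomous unpublished manuscript*

Case and Kötzing showed that, for many learning criteria, every learnable set of functions can be recoded, value by value, into one fixed learnable set, an *epitomizer*. Their epitomizers take infinitely many values. Here we determine how many values are needed for explanatory and for behaviourally correct learning, when the sets to be recoded consist of $k$-valued functions, $k\ge2$. The answer is exactly $2k-1$, for element-wise as well as for local recodings. For element-wise recodings that run in linear time, or that can be found in the limit from a learner, it is exactly $2k$. The optimal element-wise epitomizer is therefore out of reach of uniform self-reference, and we build it with the help of the second jump. We also determine the least alphabet when the fixed set may be learned by a team of $n$ learners. This is done for all $n$ for local and for linear time element-wise recodings, and for all $n\ne2$ for arbitrary element-wise recodings.

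**Keywords: inductive inference; epitomizers; self-reference; finite alphabets; team learning; zero-error coding**

## 1. Introduction

A sequence that is to carry instructions for its own learner needs room for them. This paper measures how much.

In Gold's model [1], a learner reads $g(0),g(1),\dots$ and conjectures a program after each value. It **GEx**-*learns* $g$ if its conjectures converge to one program for $g$. It **GBc**-*learns* $g$ if almost all of them are programs for $g$ [2,3]. For example, the binary functions of finite support are learned by always conjecturing that no further 1 will come.

Freivalds *et al.* [4] compared learning tasks by means of reductions, and Jain *et al.* [5] characterized the complete tasks for several criteria. Case & Kötzing [6,7] introduced finer reductions, given by left-invertible operators of a restricted kind. An operator is *local* if each output value depends only on the input values up to that position. It is *element-wise* if each output value depends only on the position and the input value there. A set complete for such reductions *epitomizes* its criterion: any criterion that is robust under the operators and learns this set learns everything that the given criterion does.

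The strongest result of [7], theorem 6.6, provides epitomizers for element-wise operators running in linear time. Its reductions replace each datum by a program for a suitable learner, obtained from a recursion theorem. Even if only Boolean tasks are to be reduced, the resulting epitomizer takes infinitely many values. This raises two questions.

(a) How many values must a learnable set take if every learnable set of $k$-valued functions reduces to it?

(b) Can the least number be attained by reductions that, like those of [7], are fast or are obtained uniformly from a learner?

For arbitrary effective operators, two values suffice by unary coding, so the questions do not arise in [4,5]. For the operators of [7], we know of no earlier work on them.

We answer both for **GEx** and **GBc**. The answer to (a) is $2k-1$ for local and for element-wise operators. For element-wise operators, the answer to (b) is no: either requirement raises the number to $2k$. Thus Boolean learning has no Boolean element-wise epitomizer, has a ternary one, and needs four letters for linear time reductions.

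To measure the failure on smaller alphabets, we allow the receiving set to be learned by a team [8]. Table 1 gives the results. It leaves one case open, namely arbitrary element-wise operators with $n=2$ and $2(m-k)=k-1$.

Table 1. Necessary and sufficient conditions for some set of $m$-valued functions, learnable by a team of $n$, to receive reductions from all learnable sets of $k$-valued functions ($k\ge2$; **GEx** or **GBc**).

| operators | one learner | team of $n$ | theorems |
|---|---|---|---|
| local | $m\ge2k-1$ | $n(m-k)\ge k-1$ | 4.1, 4.2 |
| element-wise, linear time | $m\ge2k$ | $n(m-k)\ge k$ | 5.1, 5.2 |
| element-wise | $m\ge2k-1$ | $n(m-k)\ge k$, if $n\ge3$ | 4.1, 5.1, 6.1, 6.3 |

The main construction is theorem 6.1. Any two $k$-element subsets of an alphabet of size $2k-1$ meet, so any two recodings have a common output sequence. We choose the recodings so that each one steers the functions learned by its own learner away from all earlier overlaps. The choice uses $\emptyset''$, to which the final learner has no access. However, every recoded function reveals a number from which that learner can reconstruct the choice in the limit.

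Several ingredients are classical. Lemma 3.6 is a version for trees of the diagonalization behind the non-union theorem [2,9] and the team hierarchy [8]. Our dead strings are relatives of locking sequences [9], and their use in §6 is a Baire category argument; see [10] for category in learning theory. The codes in theorems 4.2 and 5.1 use ideas from zero-error communication with feedback and with list decoding [11,12]. The block colouring in theorem 6.3 is in the spirit of coding for defective memories [13].

Sections 2 and 3 contain definitions and tools. Section 4 treats local operators, §5 fast or uniform element-wise operators, and §6 arbitrary element-wise operators.

## 2. Mathematical preliminaries

### (*a*) *Notation and definitions*

For computability theory, see Rogers [14]. We write $\varphi$ for an acceptable programming system, $K$ for the halting problem, $f'$ for the halting problem relative to $f$, and $\langle\cdot,\cdot\rangle$ for a computable pairing function. The set of total computable functions is $\mathcal R$, and **LinF** is the set of linear time computable functions.

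Let $\Sigma_k=\{0,\dots,k-1\}$, and let $\mathcal R_k$ consist of the members of $\mathcal R$ with values in $\Sigma_k$. We write $g[x]$ for the string $g(0)\cdots g(x-1)$. Every string extends itself. A subset of $\mathcal R_k$ is *dense* if every string in $\Sigma_k^*$ is a prefix of one of its members.

A *tree* is a non-empty, decidable, prefix-closed set of strings over a finite alphabet in which every node has a child. Trees are given by decision procedures. A *fork* is a node with at least two children. A tree is *branching* if each of its infinite paths passes through infinitely many forks.

A *box* is a computable sequence of non-empty subsets $P_x$ of a finite alphabet. We identify it with the tree of all $\sigma$ with $\sigma(x)\in P_x$ for $x<|\sigma|$. Position $x$ is *free* if $|P_x|\ge2$. A box with infinitely many free positions is branching, and any other box has finitely many paths.

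Throughout,
$$k\ge2,\qquad m\ge k,\qquad n\ge1,\qquad d=m-k.$$

### (*b*) *Learning in the limit*

The letter $I$ stands for **GEx** or **GBc**, and $I(h)$ is the set of functions that $h$ $I$-learns. A *team* learns a set if each function in the set is learned by some member of the team.

Let $h_e(\sigma)=\varphi_e(\tau)$, where $\tau$ is the longest prefix of $\sigma$ on which $\varphi_e$ halts within $|\sigma|$ steps. If this gives no program, let $h_e(\sigma)=0$. The $h_e$ are total and uniformly computable, and $I(\varphi_e)\subseteq I(h_e)$. We take all learners from this list.

The next lemma is a form of the limit lemma [15].

**Lemma 2.1.** *Suppose that one oracle program, run with oracle $f'$ for any $f\in\mathcal S$, halts with a number $e$ such that $f\in I(h_e)$. Then $\mathcal S$ is $I$-learnable, by a learner that can be computed from the program.*

*Proof.* On input $f[t]$, simulate the program for $t$ steps. Answer a halting query positively iff the queried computation halts within $t$ steps using only $f[t]$. If the simulation returns $e$, output $h_e(f[t])$; otherwise output 0. The true computation makes finitely many queries, so the simulation is correct for almost all $t$. ∎

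The oracle $f'$ computes $f$ and $K$, and decides whether $f$ is a path of a given tree. In applying the lemma, it suffices to find a program for $f$, since a constant learner can output it.

## 3. Concept definitions

We recall the following notions from [7]. An effective operator $\Theta$ is in $\mathfrak C_{\rm loc}$ if $\Theta(g)[x]$ is a partial computable function of $g[x]$. It is in $\mathfrak C_{\rm ew}^{\mathcal F}$ if $\Theta(g)(x)=F(g(x),x)$ for some $F\in\mathcal F$. We omit $\mathcal F$ when it consists of all partial computable functions. We have $\mathfrak C_{\rm ew}\subseteq\mathfrak C_{\rm loc}$.

For a set $\mathfrak C$ of operators, $\mathcal U\le^{\mathfrak C}\mathcal S$ means that there are $\Theta,\hat\Theta\in\mathfrak C$ with $\Theta(\mathcal U)\subseteq\mathcal S$ and $\hat\Theta(\Theta(g))=g$ for all $g\in\mathcal U$. A criterion is $\mathfrak C$-*robust* if, whenever it learns $\mathcal U$, it learns every image $\Theta(\mathcal U)\subseteq\mathcal R$ under an operator $\Theta\in\mathfrak C$ that has such a left inverse on $\mathcal U$.

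The linear time functions in [7, theorem 6.6] are also required to be one-to-one. This is incompatible with a finite range, so we use all of **LinF**.

**Definition 3.1.** A set $\mathcal S\subseteq\mathcal R$ is $\mathfrak C$-*hard for $I$ on $k$ letters* if $\mathcal U\le^{\mathfrak C}\mathcal S$ for every $I$-learnable $\mathcal U\subseteq\mathcal R_k$. If $\mathcal S$ is also $I$-learnable, it $\mathfrak C$-*epitomizes $I$ on $k$ letters*.

The name is justified by the following adaptation of [7, theorem 3.7].

**Proposition 3.2.** *Let $\mathfrak C$ be a set of effective operators that contains the identity and is closed under composition. Then $\mathcal S$ is $\mathfrak C$-hard for $I$ on $k$ letters iff every $\mathfrak C$-robust criterion that learns $\mathcal S$ learns every $I$-learnable subset of $\mathcal R_k$.*

*Proof.* Suppose that $\Theta,\hat\Theta$ witness $\mathcal U\le^{\mathfrak C}\mathcal S$. A robust criterion that learns $\mathcal S$ learns its subset $\Theta(\mathcal U)$. On this subset, $\Theta$ is a left inverse of $\hat\Theta$, so the criterion learns $\mathcal U$.

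Conversely, the sets reducible to $\mathcal S$ are exactly the subsets of the countably many sets
$$\{g\in\mathcal R\mid\Theta(g)\in\mathcal S,\ \hat\Theta(\Theta(g))=g\},\qquad\Theta,\hat\Theta\in\mathfrak C.$$
Consider the criterion under which a learner succeeds on $g$ iff its output on the empty string names one of these sets containing $g$. This criterion learns $\mathcal S$, and it is robust by closure under composition. If it learns every $I$-learnable subset of $\mathcal R_k$, then $\mathcal S$ is hard. ∎

We now put reductions into a combinatorial form.

**Definition 3.3.** A *code* is a computable one-to-one map $c:\Sigma_k^*\to\Sigma_m^*$ that preserves lengths and prefixes. It acts on infinite sequences in the natural way. Its range is a tree $T(c)$ in which each node has exactly $k$ children. We call $c^{-1}(\tau)$ the *decoding* of $\tau$ by $c$.

The code is *element-wise* if, at each position $x$, it applies an injection $\Sigma_k\to\Sigma_m$ depending only on $x$. The range of this injection is denoted by $A_x(c)$.

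Codes and their inverses extend to local operators by assigning the value 0 where they do not apply. Element-wise codes extend likewise to element-wise operators. In lemma 2.1, it suffices to find a code $c$ and a learner for $c^{-1}(f)$: we decode the data, run that learner and translate its conjectures.

**Lemma 3.4.** *Let $\mathcal U\subseteq\mathcal R_k$ and $\mathcal S\subseteq\mathcal R_m$.*

(a) *If $\mathcal U$ is dense, each local reduction of $\mathcal U$ to $\mathcal S$ acts on $\mathcal R_k$ as a code.*

(b) *If $\mathcal U$ contains the $k$ constant functions, each element-wise reduction of $\mathcal U$ to $\mathcal S$ acts on $\mathcal R_k$ as an element-wise code.*

*Proof.* In (a), every string is a prefix of a member of $\mathcal U$. In (b), every letter occurs at every position in some member of $\mathcal U$. Thus the reduction is defined on all strings or letters, respectively, and produces only letters of $\Sigma_m$. Its left inverse, being of the same kind, shows that it is one-to-one on them. ∎

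Position 0 alone shows that the constant functions cannot be reduced locally to fewer than $k$ letters. Our assumption $m\ge k$ therefore loses nothing.

Each code excludes $d$ letters at each node. Hence a node common to the trees of $n+1$ codes has at least
$$m-(n+1)d=k-nd\tag{3.1}$$
common children.

**Definition 3.5.** A learner $h$ *predicts* at $\tau$ if $\varphi_{h(\tau)}(|\tau|)$ is defined. It *errs at position $x$* of a string or function $\sigma$ if $\varphi_{h(\sigma[x])}(x)$ is defined and differs from $\sigma(x)$. A node $\sigma$ of a tree $Y$ is *dead for $h$* if $h$ predicts at no fork of $Y$ extending $\sigma$.

The following facts are immediate.

(D1) Deadness is uniformly decidable with oracle $K$ and is inherited by extensions.

(D2) If $h$ **GBc**-learns a path $f$ of a branching tree, then no prefix of $f$ is dead for $h$, and $h$ errs at only finitely many positions of $f$.

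(D3) If $\sigma$ is not dead for $h$, a computable search finds an extension of $\sigma$ in $Y$ on which $h$ errs at a position $\ge|\sigma|$. (Find a fork with a prediction, and take a child that contradicts it.)

**Lemma 3.6.** *There is a partial $K$-computable function $\Delta$ with the following property. For every team $H$ of $n$ learners and every branching tree $Y$, there is $i\in\{0,\dots,n\}$ such that $\Delta(H,Y,i)$ is a program for a path of $Y$ that no member of $H$ **GBc**-learns.*

*Proof.* To compute $\Delta(H,Y,i)$, search for a node $\rho$ that is dead for at least $i$ members, and determine the set $X$ of members for which it is dead. Output a program that extends $\rho$ within $Y$ in rounds. Each round appends one letter and then applies (D3) to each member outside $X$.

Let $i$ be the largest number for which the search for $\rho$ succeeds. No extension of $\rho$ is dead for a member outside $X$, so all rounds terminate. By (D2), the resulting path is learned neither by the members in $X$ nor by the others. ∎

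## 4. Local operators

Below the threshold, $n+1$ fixed tasks already have no common receiving set.

**Theorem 4.1.** *Suppose $nd\le k-2$. There are **GEx**-learnable sets $\mathcal U_0,\dots,\mathcal U_n\subseteq\mathcal R_k$ with the following property. If $\mathcal S\subseteq\mathcal R_m$ and $\mathcal U_i\le^{\mathfrak C_{\rm loc}}\mathcal S$ for all $i$, then no team of $n$ learners **GBc**-learns $\mathcal S$.*

*Proof.* Fix $b$ with $2^b\ge2n+4$. List $\Sigma_k^*$ in order of length as $\sigma_1,\sigma_2,\dots$. Let $\eta_u$ be $\sigma_u$ padded with zeros to length $bu$, and call the strings $\eta_u$ *exits*. They will make our sets dense.

A *requirement* consists of a team $H$ of $n$ learners and programs for maps $c_0,\dots,c_n$. List the requirements effectively, numbering them from 1. Requirement $u$ is *active* if its programs behave as codes on all strings of length at most $bu$. This is decidable with $K$.

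For each active $u$ in turn, choose the first $\tau_u$ of length $bu$ in the common range of its maps such that, for each $i$, the string
$$\rho_{u,i}=c_i^{-1}(\tau_u)$$
extends no exit and no $\rho_{v,i}$ with $v<u$ active. To see that $\tau_u$ exists, build such a string $b$ letters at a time. By (3.1), there are at least $2^b$ continuations in round $v$. For each $i$, at most two are forbidden, namely those that decode to $\eta_v$ or to an already defined $\rho_{v,i}$. The whole recursion is $K$-computable.

Suppose that the programs of requirement $u$ do compute codes. Call $\tau\in\bigcap_iT(c_i)$ *good* if it extends $\tau_u$, its length is divisible by $b$, and none of its decodings extends an exit. By the same count, each good $\tau$ has at least two good extensions of length $|\tau|+b$. Thus the prefixes of good strings form a branching tree $Y_u$. A decision procedure for it can be computed from $u$ and $\tau_u$.

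Let $\mathcal U_i$ consist of the following functions:

- all $g\in\mathcal R_k$ of finite support that extend an exit;
- all $c_i^{-1}(f)$, where the programs of some requirement $u=(H,c_0,\dots,c_n)$ compute codes and $\Delta(H,Y_u,i)$ is a program for a path $f$ of $Y_u$.

The functions of the first kind make $\mathcal U_i$ dense. Those of the second kind extend no exit.

Given $g\in\mathcal U_i$, use $g'$ to decide whether $g$ extends an exit. If so, find its support and hence a program for it. Otherwise, search for an active $u$ such that $g$ extends $\rho_{u,i}$. For fixed $i$, these strings are pairwise incomparable, so this is the requirement that contributed $g$. Now $\Delta(H,Y_u,i)$ yields a program for $g$. By lemma 2.1, $\mathcal U_i$ is **GEx**-learnable.

Finally, suppose that all $\mathcal U_i$ reduce locally to $\mathcal S$. By lemma 3.4, there are codes $c_i$ with $c_i(\mathcal U_i)\subseteq\mathcal S$. Given a team $H$, apply lemma 3.6 to the requirement $(H,c_0,\dots,c_n)$. For some $i$, we obtain a function in $c_i(\mathcal U_i)$ that $H$ does not learn. ∎

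The bound is sharp. A local code can attain it by reacting to the letters it has already produced.

**Theorem 4.2.** *If $nd\ge k-1$, some $\mathcal S\subseteq\mathcal R_m$ is $\mathfrak C_{\rm loc}$-hard for $I$ on $k$ letters and is $I$-learned by a team of $n$ learners.*

*Proof.* Since $m-1\le(n+1)d$, we can write $\Sigma_m\setminus\{0\}=O_0\cup\dots\cup O_n$ with each $|O_i|=d$. Define codes $c_0,c_1,\dots$ recursively as follows. The *rank* of $j$ at $\tau\in T(c_j)$ is the number $r$ of indices $i<j$ with $\tau\in T(c_i)$. At this node, $c_j$ maps $\Sigma_k$ increasingly onto $\Sigma_m\setminus O_{\min(r,n)}$. The set
$$\mathcal S=\bigcup_j c_j\bigl(I(h_j)\cap\mathcal R_k\bigr)\tag{4.1}$$
is $\mathfrak C_{\rm loc}$-hard.

For $f\in\mathcal S$, let $J$ be the set of $j$ such that $f$ is a path of $T(c_j)$. It is decidable with $f'$. If a letter of $O_n$ occurs in $f$, that letter eliminates all indices of rank at least $n$, so $|J|\le n$.

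If no such letter occurs and $f$ has infinite support, then $|J|\le n-1$. Otherwise, the $n$ least members of $J$ would eventually have ranks $0,\dots,n-1$, and the next non-zero letter would eliminate one of them.

Apply lemma 2.1 to the following $n$ procedures. The $i$th searches for the $i$th smallest $j\in J$ and returns $c_j$ and $h_j$. The only exception is that, if no letter of $O_n$ occurs in $f$, the last procedure searches for a bound on the support of $f$ and returns a program for $f$. In every case, one procedure succeeds. ∎

## 5. Fast or uniform element-wise operators

If $nd\ge k$, periodic codes suffice.

**Theorem 5.1.** *If $nd\ge k$, some $\mathcal S\subseteq\mathcal R_m$ is $\mathfrak C_{\rm ew}^{\mathbf{LinF}}$-hard for $I$ on $k$ letters and is $I$-learned by a team of $n$ learners. A code mapping $I(h_j)\cap\mathcal R_k$ into $\mathcal S$ can be computed from $j$.*

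*Proof.* Write $\Sigma_m=O_0\cup\dots\cup O_n$ with each $|O_i|=d$. At position $x$, let $c_j$ map $\Sigma_k$ increasingly onto $\Sigma_m\setminus O_a$, where $a$ is digit number $j$ of $x$ in base $n+1$. Each $c_j$ is periodic in $x$, so it and its inverse run in linear time. Define $\mathcal S$ by (4.1).

For any $n+1$ distinct indices, there is an $x$ whose corresponding digits are $0,\dots,n$. Thus each $f$ is a path of at most $n$ of the trees $T(c_j)$. The $i$th learner uses lemma 2.1 to follow the $i$th smallest such $j$. ∎

**Theorem 5.2.** *Suppose that $nd<k$ and that a team of $n$ learners **GBc**-learns $\mathcal S\subseteq\mathcal R_m$.*

(a) *For every uniformly computable sequence of element-wise codes, there is a **GEx**-learnable $\mathcal V\subseteq\mathcal R_k$, containing the constant functions, that no code of the sequence maps into $\mathcal S$.*

(b) *If $\mathcal F$ is a uniformly computable family of total functions, then $\mathcal S$ is not $\mathfrak C_{\rm ew}^{\mathcal F}$-hard for **GEx** on $k$ letters. This covers the linear time and the primitive recursive functions.*

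(c) *No $K$-computable function gives, for every $e$, a program for an element-wise code mapping $\mathbf{GEx}(h_e)\cap\mathcal R_k$ into $\mathcal S$.*

*Proof.* Let $H$ be the team, and put $N=n\binom mk+1$.

Regarding (a): We build sets $\mathcal V_0,\dots,\mathcal V_{N-1}$, one of which will serve. A *requirement* now consists of numbers $s_0<\dots<s_n<N$ and codes $c_0,\dots,c_n$ from the sequence. By (3.1), the sets $P_x=\bigcap_iA_x(c_i)$ form a box $P$. Let $y$ be its pointwise least path. Let $\zeta_0,\zeta_1,\dots$ be a uniformly computable list of all finite variants in $\mathcal R_k$ of the functions $c_i^{-1}(y)$, over all requirements and all $i$.

We treat the requirements in order, with oracle $K$. Some receive a box $Y\subseteq P$, and we call the $n+1$ boxes $c_i^{-1}(Y)$ the *shadows* of the requirement.

For the current requirement, ask whether some $\tau\in P$ has none of its decodings in an earlier shadow. If not, skip the requirement. Otherwise, take the first such $\tau$. Let $x_0<x_1<\cdots$ be the free positions of $P$ from $|\tau|$ on; there may be only finitely many. Obtain $Y$ from $P$ as follows.

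- Prescribe the prefix $\tau$.
- For every $u$ and every $i\le n$ such that $x=x_{2((n+1)u+i)}$ exists, prescribe at $x$ the least letter of $P_x$ other than $c_i(\zeta_u)(x)$.

This is a computable box. By the choice of $\tau$, shadows of different requirements have no common path.

If $P$ is branching, then so is $Y$, and no $\zeta_u$ is a path of its shadows. If $P$ is not branching, the shadows have finitely many paths. So at each step, only finitely many of the functions $\zeta_u$ are paths of earlier shadows.

It follows that a requirement with branching $P$ is never skipped. Indeed, infinitely many finite variants of $y$ are paths of $P$, their decodings are among the $\zeta_u$, and each $c_i^{-1}$ is one-to-one. One of these variants therefore has no decoding on an earlier shadow, and a long enough prefix of it serves as $\tau$.

Let $\mathcal V_s$ consist of the $k$ constant functions and all $c_i^{-1}(f)$ such that some requirement with $s_i=s$ received a box $Y$ and $\Delta(H,Y,i)$ is a program for a path $f$ of $Y$. The oracle $g'$ decides whether $g\in\mathcal V_s$ is constant. If it is not, $g'$ finds the unique requirement having $g$ on a shadow. Then $s$ determines $i$, and $\Delta$ yields a program for $g$. So $\mathcal V_s$ is **GEx**-learnable.

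Suppose that each $\mathcal V_s$ is mapped into $\mathcal S$ by some code of the sequence. At each position, $n+1$ of these $N$ codes have the same range. Hence some fixed $n+1$ of them have the same range at infinitely many positions, and the corresponding requirement receives a branching box. Lemma 3.6 gives a function in some $c_i(\mathcal V_{s_i})\subseteq\mathcal S$ that $H$ does not learn, a contradiction.

Regarding (b): Turn each $F\in\mathcal F$ into a code by using the inclusion $\Sigma_k\subseteq\Sigma_m$ at those $x$ where $F(\cdot,x)$ does not inject $\Sigma_k$ into $\Sigma_m$. Apply (a) and lemma 3.4(b).

Regarding (c): The oracle program that identifies the members of $\mathcal V_s$ is uniform in an index of the sequence, and it may begin by computing that index with $K$. By lemma 2.1, there are thus total computable functions $e_s$ with the following property. Whenever $\varphi_a^K(0)$ is an index of a sequence of element-wise codes, $h_{e_s(a)}$ **GEx**-learns the set $\mathcal V_s$ built from that sequence.

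Suppose that $G$ is a function as described in (c). The recursion theorem relative to $K$ gives an $a$ such that $\varphi_a^K(0)$ is an index of the sequence that repeats the codes $G(e_0(a)),\dots,G(e_{N-1}(a))$. Then every $\mathcal V_s$ is mapped into $\mathcal S$ by a code of this sequence, which we have just shown to be impossible. ∎

## 6. Arbitrary element-wise operators

Theorem 5.2 rules out fast or uniform element-wise epitomization with $2k-1$ letters. Nevertheless, an epitomizer exists.

**Theorem 6.1.** *There is a set $\mathcal S\subseteq\mathcal R_{2k-1}$ that $\mathfrak C_{\rm ew}$-epitomizes $I$ on $k$ letters. A program for an element-wise code mapping $I(h_j)\cap\mathcal R_k$ into $\mathcal S$ can be found from $j$ with oracle $\emptyset''$.*

*Proof.* We construct element-wise codes $c_0,c_1,\dots$ and define $\mathcal S$ by (4.1). Hardness is then automatic, and the task is to make $\mathcal S$ learnable.

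*The shape of the codes.* Call the letter 0 the *blank*. Divide the other letters into two *sides*,
$$L_0=\{1,\dots,k-1\}\quad\text{and}\quad L_1=\{k,\dots,2k-2\}.$$
An injection with side $s$ and *special letter* $a\in\Sigma_k$ maps $\Sigma_k\setminus\{a\}$ increasingly onto $L_s$. Its *plain* version sends $a$ to the blank. Its *masked* version sends $a$ to the least letter of $L_{1-s}$, and so never produces a blank.

The code $c_j$ is given by a number $t_j$ and computable functions $p_j$ and $r_j$. At position $x$, it uses side $p_j(x)$ and special letter $r_j(x)$, and it is masked iff $x<2t_j$. Call $\{2t,2t+1\}$ *cell* $t$. We shall ensure that $t_0<t_1<\cdots$ and that
$$p_j\text{ is non-constant on cell }t_j\text{ and constant on each later cell.}\tag{6.1}$$

For $x\ge2t_i$, we have $A_x(c_i)=\{0\}\cup L_{p_i(x)}$. Consequently, if $c_j(g)$ is a path of $T(c_i)$, then
$$x\ge2t_i\ \text{ and }\ p_j(x)\ne p_i(x)\quad\Longrightarrow\quad g(x)=r_j(x).\tag{6.2}$$
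By taking the side opposite to that of $c_i$, we can thus dictate the values of every $g$ whose image stays in $T(c_i)$.

*Settled strings.* A string is *$j$-dead* if it is dead for $h_j$ in the tree $\Sigma_k^*$. It is *$j$-live* if it has no $j$-dead extension, and *$j$-settled* if it is $j$-dead or $j$-live. These properties pass to extensions, and every string has a $j$-settled extension.

Hence, for every $\ell$, there is a non-empty word $w$ of even length such that $\sigma w$ is $j$-settled for all $\sigma\in\Sigma_k^\ell$. To obtain it, treat the strings $\sigma$ in turn, lengthening $w$ each time.

Put
$$E_z=\{(j,\sigma)\mid\sigma\text{ has a $j$-dead extension of length at most }z\},\qquad E=\bigcup_zE_z.$$
The sets $E_z$ increase with $z$ and are uniformly decidable with $K$. So $E$ is decidable with $\emptyset''$. Being live and being settled are decidable with $K$ and $E$.

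*Step 0.* Let $t_0=0$. Let $r_0$ and $p_0$ be 0 everywhere, except that $p_0(1)=1$.

*Step $j>0$, finite part.* Put $\ell_0=2t_{j-1}+2$. For $i=0,\dots,j-1$ in turn, find the first non-empty word $w_i$ of even length such that $\sigma w_i$ is $j$-settled for all $\sigma$ of length $\ell_i$. Put $\ell_{i+1}=\ell_i+|w_i|$. On the interval $[\ell_i,\ell_{i+1})$, let $r_j$ spell $w_i$ and let $p_j=1-p_i$. Then determine the finite set $D_j$ of $j$-live strings of length $\ell_j$.

This takes finitely many queries to $K$ and $E$. Let $t_j$ be the least number such that $2t_j\ge\ell_j$ and $E_{t_j}$ contains every query to $E$ that was answered positively in this step. It can be found from those queries with $K$, and it exceeds $t_{j-1}$. At the remaining positions below $2t_j+2$, let $r_j$ and $p_j$ be 0, except that $p_j(2t_j+1)=1$.

*Step $j>0$, infinite part.* The positions from $2t_j+2$ on are filled by consecutive blocks, numbered $v=0,1,\dots$. Suppose that block $v$ is to start at position $\ell$. Search for a non-empty word $w$ of even length such that, for every $\sigma\in\Sigma_k^\ell$ extending a member of $D_j$, the learner $h_j$ errs on $\sigma w$ at some position $\ge\ell$. On the block $[\ell,\ell+|w|)$, let $r_j$ spell $w$ and let $p_j=1-p_{v\bmod j}$.

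No extension of such a $\sigma$ is $j$-dead. So $w$ is found by applying (D3) to these strings in turn, without any oracle. Thus $p_j$ and $r_j$ are total and computable. Programs for them can be written down from the finite part and the programs for $p_0,\dots,p_{j-1}$. The output of step $j$ consists of $t_j$ and these programs, and it is computable from $j$ with $\emptyset''$.

Blocks are unions of cells and lie beyond the cells $t_0,\dots,t_j$. Hence (6.1) follows by induction.

*Claim 1. If $i<j$ and $g\in\mathbf{GBc}(h_j)\cap\mathcal R_k$, then $c_j(g)$ is not a path of $T(c_i)$.*

Suppose otherwise, and use the notation of step $j$. By (6.2), $g[\ell_{i+1}]=g[\ell_i]w_i$, so this string is $j$-settled. By (D2), it is not $j$-dead. It is therefore $j$-live, and $g[\ell_j]\in D_j$. By (6.2) again, $g$ agrees with $r_j$ on each block $v$ with $v\equiv i\pmod j$. So $h_j$ errs on $g$ within each of these infinitely many blocks, contradicting (D2).

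*Claim 2. If $z\ge t_j$, then steps $0,\dots,j$ give the same output when run with $E_z$ in place of $E$.*

A query answered negatively by $E$ is answered negatively by $E_z$. A query answered positively in step $i\le j$ lies in $E_{t_i}\subseteq E_z$. The two computations therefore agree query by query.

*Claim 3. There is one oracle program that, for every $j$ and every path $f$ of $T(c_j)$, computes from $f'$ a number $z\ge t_j$.*

Ask whether $f$ contains a blank. If it does, return the number of the cell containing the first blank. This is at least $t_j$, since all earlier positions are masked.

If $f$ contains no blank, then $f(x)\in L_{p_j(x)}$ for all $x\ge2t_j$. By (6.1), cell $t_j$ is then the last cell in which $f$ has letters from both sides. The oracle $f'$ finds this cell.

*The learner.* Let $f=c_j(g)$ with $g\in I(h_j)\cap\mathcal R_k$. With oracle $f'$, compute $z$ as in claim 3. Run the construction with $E_z$ in place of $E$, which needs only $K$. After each step $i$, ask whether $f$ is a path of the tree of the code just produced. At the first positive answer, return that code and $h_i$.

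By claim 2, steps $0,\dots,j$ produce the true codes. By claim 1, the first positive answer comes at step $j$. Lemma 2.1 now shows that $\mathcal S$ is $I$-learnable. ∎

By theorem 5.2(c), the oracle $\emptyset''$ in theorem 6.1 cannot be replaced by $K$, whatever epitomizer in $\mathcal R_{2k-1}$ is chosen. Combining theorem 6.1 with the case $n=1$ of theorems 4.1, 5.1 and 5.2 gives the following answer to the questions of §1.

**Corollary 6.2.** *Let $k\ge2$ and let $I$ be **GEx** or **GBc**. The least $m$ for which a subset of $\mathcal R_m$ $\mathfrak C$-epitomizes $I$ on $k$ letters is $2k-1$ for $\mathfrak C=\mathfrak C_{\rm loc}$ and for $\mathfrak C=\mathfrak C_{\rm ew}$. It is $2k$ for $\mathfrak C=\mathfrak C_{\rm ew}^{\mathbf{LinF}}$.*

For one learner, then, element-wise operators need no more letters than local ones. Our last theorem shows that, for teams of three or more, they need as many letters as linear time element-wise operators.

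**Theorem 6.3.** *Suppose $n\ge3$ and $nd<k$. If $\mathcal S\subseteq\mathcal R_m$ is $\mathfrak C_{\rm ew}$-hard for **GEx** on $k$ letters, then no team of $n$ learners **GBc**-learns $\mathcal S$.*

*Proof.* By theorem 4.1, we may assume $nd=k-1$; in particular, $d\ge1$.

With oracle $K$, divide $\mathbb N$ into consecutive intervals $B_0,B_1,\dots$, each of length at least $k$, as follows. Make $B_t$ long enough to contain $k$ elements of each of the first $t$ computably enumerable sets that has at least $k$ elements from $\min B_t$ on. Every infinite decidable set then has at least $k$ elements in almost all $B_t$.

The *colour* of $B_t$ under $g\in\mathcal R_k$ is
$$\Bigl\lfloor\frac1k\sum_{x\in B_t}g(x)\Bigr\rfloor\bmod2.$$
*Message $s$* of $g$ is the least $e$, if there is one, such that $B_{\langle s,e\rangle}$ has colour 1. Let $\mathcal U_s$ consist of the $k$ constant functions and all $g\in\mathcal R_k$ whose message $s$ is a number $e$ such that $\varphi_e^K(s)$ is a program for $g$. By lemma 2.1, each $\mathcal U_s$ is **GEx**-learnable. By hardness and lemma 3.4, there are element-wise codes $c_s$ with $c_s(\mathcal U_s)\subseteq\mathcal S$.

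By the pigeonhole principle, two of these codes have equal ranges at infinitely many positions. These positions form a decidable set, so there are at least $k$ of them in each $B_t$ from some $t_0$ on. Two further codes have equal ranges throughout the finitely many intervals $B_t$ with $t<t_0$. As $n+1\ge4$, we can choose distinct $s_0,\dots,s_n$ that include the indices of these four codes.

By (3.1), the sets $P_x=\bigcap_iA_x(c_{s_i})$ form a box. Where two of the ranges coincide, $|P_x|\ge m-nd=d+1\ge2$. Thus every $B_t$ contains at least $k$ free positions.

Given $t$ and $i$, we can fill $B_t$ with letters from $P$ so that the decoding by $c_{s_i}$ has either colour we wish. To see this, start with the least available decoded letter at every position, and raise the letters one at a time to the greatest available. Each change adds at most $k-1$ to the sum, and the total increase is at least $k$. So some change increases the integer part in the definition of the colour by exactly 1.

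The intervals $B_{\langle s_i,u\rangle}$ are disjoint for distinct pairs $(i,u)$. Hence, given $e$, the oracle $K$ finds $\tau_e\in P$ such that, for each $i$, the decoding of $\tau_e$ by $c_{s_i}$ determines message $s_i$ to be $e$. Let $Y_e$ be the branching box obtained from $P$ by prescribing $\tau_e$.

Let $H$ be any team of $n$ learners. By the recursion theorem relative to $K$, there is an $e$ such that, for each $i$, whenever $\Delta(H,Y_e,i)$ is a program for a path $f$ of $Y_e$, the value $\varphi_e^K(s_i)$ is a program for $c_{s_i}^{-1}(f)$. Take $i$ and $f$ from lemma 3.6. Then $c_{s_i}^{-1}(f)\in\mathcal U_{s_i}$, so $f\in\mathcal S$, and $H$ does not learn $f$. ∎

For $n=2$ and arbitrary element-wise operators, $2d\ge k-1$ is necessary by theorem 4.1, and $2d\ge k$ is sufficient by theorem 5.1. We have not decided the case $2d=k-1$, whose smallest instance is $k=3$, $m=4$.
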